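# On the Price of Instant Decodability for Finite-Memory Streaming Codes in Gilbert-Elliott Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A systematic streaming code lets the destination read every delivered packet at once. Huang et al. (2025) observed that systematic random linear streaming codes (SRLSCs) nevertheless lose packets that non-systematic ones (NRLSCs) recover. We ask whether better parity symbols could avoid this loss and, if not, how large it must be. We consider Gilbert-Elliott packet erasure channels without feedback, whose transition probabilities and good-state erasure probability lie in $(0,1)$. The rate is below capacity and the memory length $\alpha$ is large. (i) Every feedforward encoder that sends $k$ source symbols per packet uncoded has slot error probability at least $c\,\alpha\lambda_k^\alpha$, whatever the decoding delay. Here $\lambda_k$ is an explicit eigenvalue that increases strictly with $k$. The bound holds for linear encoders over every finite field, and for arbitrary encoders over sufficiently large alphabets. (ii) Large-field random linear codes attain the bound within a constant factor once the delay exceeds a constant multiple of $\alpha$. (iii) We locate the delay at which NRLSCs overtake SRLSCs, to within a bounded number of timeslots. (iv) A recursive systematic encoder with the same storage removes the exponential penalty.

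## I. Introduction

Real-time services often cannot wait for retransmissions. Streaming codes protect such traffic by mixing each arriving source packet with the contents of a finite encoder memory. They are usually systematic, because a delivered packet can then be used without any decoding.

Two kinds of channel model have been studied. In adversarial models, a code must correct a prescribed family of erasure patterns; see, e.g., [5]. In stochastic models, the object of interest is the error probability. Su et al. [2] computed it for large-field NRLSCs in i.i.d. channels, using Martinian's information debt [4], and then derived its asymptotics [3]. Lun et al. [6] analyzed a related finite-memory scheme. For convolutional codes on discrete memoryless channels, Viterbi [7] gave upper and lower bounds on the error exponent per unit of memory. Bucher and Heller [8] showed that systematic feedforward encoding reduces this exponent. These classical bounds do not determine the polynomial prefactor, and they assume that systematic and parity symbols are corrupted independently.

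The closest work is that of Huang et al. [1]. They exhibit a packet erasure pattern on which an SRLSC loses more packets than an NRLSC with the same memory. They compute the error probability of SRLSCs for i.i.d. erasures, rate $1/2$ and infinite memory, a case in which this effect disappears. They leave open the boundary between the regions in which each code is better. Their simulations suggest the rough rule $\Delta\approx\alpha$, where $\Delta$ is the decoding delay.

In this paper we ask whether their example reflects a weakness of random parity symbols or a limit on all systematic codes. In other words, *how much reliability must a finite-memory encoder give up for each symbol that it sends uncoded?* Our contributions are as follows. They hold for large $\alpha$ under the channel assumptions in the abstract, which include i.i.d. erasures.

- First, we prove the lower bound $c\,\alpha\lambda_k^\alpha$ for feedforward encoders with $k$ uncoded symbols, either linear or over a sufficiently large alphabet (Theorem 1). For $k=0$ it also covers recursive encoders. A cut-set argument alone gives only the order $\lambda_k^\alpha$. The factor $\alpha$ comes from showing that no code can confine a rare loss of information to a few packets on average. To our knowledge, no earlier converse in the encoder memory is tight within a constant factor.
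- Second, we determine the order of the error probability of large-field random linear streaming codes (RLSCs) for every $k$ and $\Delta$ (Theorem 2). It matches the converse when $\Delta/\alpha$ is large enough. We then find the boundary asked for in [1] up to an additive constant (Theorem 3). Its slope is always greater than one.
- Third, we show that the classical recursive systematic form of an NRLSC has, up to a constant factor, the advantages of both codes at every delay (Theorem 4).

Section II describes the model. Section III proves the converse, and Section IV analyzes RLSCs. Section V evaluates the formulas, and Section VI concludes.

*Notations:* $[a,b]=\{a,\dots,b\}$, $[n]=[1,n]$ and $x^+=\max(x,0)$. Logarithms are natural unless a base is shown. Positive constants $c,C,c_0,\dots$ depend only on the packet sizes $K,N$ and the channel, and $c,C$ may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

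## II. System Model and Definitions

**Encoder:** Fix integers $1\le K<N$ and an alphabet of size $Q$. The source packets $\mathbf s(t)$, $t\ge1$, consist of $K$ symbols each, and all source symbols are independent and uniform. An encoder *with storage $\alpha$* keeps a state $\mathbf z(t)$ of $\alpha K$ symbols, with $\mathbf z(0)$ fixed. It computes $\mathbf z(t)$ and a packet $\mathbf x(t)$ of $N$ symbols from $(\mathbf s(t),\mathbf z(t-1))$, by an arbitrary map that may depend on $t$. The encoder is *linear* if the alphabet is a field and these maps are linear.

The encoder is *feedforward with memory $\alpha$* if $\mathbf z(t)=(\mathbf s(t-\alpha+1),\dots,\mathbf s(t))$, where packets before time 1 are constants. It is *$k$-systematic* if $\mathbf x(t)$ and $\mathbf s(t)$ have the same first $k$ symbols. "Systematic" means $K$-systematic.

**Definition 1.** $\mathcal C_0(\alpha)$ is the class of all encoders with storage $\alpha$. For $k\in[K]$, $\mathcal C_k(\alpha)$ is the class of $k$-systematic feedforward encoders with memory $\alpha$.

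**Gilbert-Elliott packet erasure channel:** The channel state $\sigma_t\in\{G,B\}$, $t\in\mathbb Z$, is a stationary Markov chain with transition matrix
$$\mathbf T=\begin{bmatrix}1-p&p\\ r&1-r\end{bmatrix},\qquad p,r\in(0,1).$$
Given the states, packets are erased independently, with probability $\epsilon_{\sigma_t}$ in slot $t$. Let $e(t)=1$ if $\mathbf x(t)$ is erased and $e(t)=0$ otherwise. The channel is independent of the source, and there is no feedback. Throughout the paper we assume
$$0<\epsilon_G<1,\qquad 0\le\epsilon_B\le1,\qquad K/N<\Pr(e(t)=0).\tag{1}$$
The i.i.d. channel is the case $\epsilon_G=\epsilon_B$.

**Decoder:** A decoder with delay $\Delta$ estimates $\mathbf s(t)$ from the packets delivered by time $t+\Delta$. For a linear encoder, $\mathbf s(t)$ is *$\Delta$-decodable* if those packets determine it.

**Random linear streaming codes:** For $k\in[0,K]$, the *$k$-RLSC* sends the first $k$ symbols of $\mathbf s(t)$, followed by $N-k$ linear combinations of $\mathbf s(t-\alpha),\dots,\mathbf s(t)$. The coefficients are independent, uniform and non-zero.

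As in [1], [2], we let $Q\to\infty$ first. On any finite horizon, the following *generalized MDS condition* (GMDS) then holds with probability tending to one: a square submatrix of the cumulative matrix of random coefficients is invertible whenever its non-zero entries contain a perfect matching. We therefore assume GMDS and put
$$p_e^{(k)}(\alpha,\Delta)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\mathbf s(t)\text{ is not }\Delta\text{-decodable}).$$
The NRLSC and the SRLSC have error probabilities $p_e^{ns}=p_e^{(0)}$ and $p_e^{sys}=p_e^{(K)}$.

## III. The Analysis of Arbitrary Finite-Memory Encoders

### A. Preliminaries

Let $D[a,b]$ be the number of deliveries in $[a,b]$, and let
$$S[a,b]=K(b-a+1)-N\,D[a,b].$$
Both are zero for an empty interval. For $u\ge0$, let $\varphi(u)$ be the largest eigenvalue of the positive matrix
$$\mathbf T_u=\mathbf T\cdot\mathrm{diag}\big[\epsilon_G+(1-\epsilon_G)e^{-u},\ \epsilon_B+(1-\epsilon_B)e^{-u}\big].$$
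By the Perron-Frobenius theorem, $\mathbb E\,e^{-uD[1,n]}\asymp\varphi(u)^n$ for $u$ in any bounded range.

The function $\log\varphi$ is analytic, convex and non-increasing. It has slope $-\Pr(e(t)=0)$ at zero and is bounded below by $\log((1-p)\epsilon_G)$. Hence it is strictly convex and strictly decreasing. By (1), the function
$$f(u)=Ku+\log\varphi(Nu)$$
has a unique positive zero $\theta$ and a unique minimizer $u^*\in(0,\theta)$.

**Definition 2.** Put $\lambda_k=\varphi\big((N-k)\theta\big)$ for $k\in[0,K]$, and $\rho=e^{f(u^*)}$.

Since $D[1,n]\le n$, we have $\varphi((N-K)u^*)\le e^{Ku^*}\varphi(Nu^*)=\rho$. Therefore
$$e^{-K\theta}=\lambda_0<\lambda_1<\dots<\lambda_K<\rho<1.\tag{2}$$

A *tilted law* on a finite window is the channel law reweighted by $\exp(-\sum_t u_t(1-e(t)))$ and normalized, where $0\le u_t\le N\theta$. The product form of the channel law gives two properties.

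- **(T1)** Given the states, the erasures are independent. A good slot $t$ is erased with probability $\epsilon_G/(\epsilon_G+(1-\epsilon_G)e^{-u_t})\ge\epsilon_G$.
- **(T2)** Given all other slots, a slot is good and delivered with probability at least a constant $c_0\in(0,1)$. So the number of good delivered slots among any $m$ fixed slots stochastically dominates $\mathrm{Bin}(m,c_0)$.

**Lemma 1.**

(a) Let $X,Y\ge0$ depend on the channel up to time $t$ and after time $t$, respectively. Then $\mathbb E\{XY\}\asymp\mathbb EX\cdot\mathbb EY$.

(b) For every real $x$, $\Pr(\sup_{j\ge1}S[1,j]>x)\le Ce^{-\theta x}$. There is an integer $A_0$ such that, for large $\alpha$ and $0\le x\le2N\alpha$,
$$\Pr\Big(\max_{1\le j\le A_0\alpha}S[1,j]>x\Big)\ge ce^{-\theta x}.$$
Both bounds also hold with time reversed.

(c) $\Pr(S[1,j]>0\text{ for all }j\in[\ell])\asymp\ell^{-3/2}\rho^\ell$ for $\ell\ge1$.

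These are standard random walk estimates. A proof is included in Appendix A.

### B. Deficient Intervals

For the rest of this section, fix $k$ and write $L=N-k$ and $\lambda=\lambda_k$.

**Definition 3.** For $a\le b$, let $Z(a,b)=S[a,b]-L\,D[b+1,b+\alpha]$. The interval $[a,b]$ is *deficient* if $Z(a,b)\ge1$.

The uncoded symbols of a packet sent after time $b$ say nothing about the source packets of $[a,b]$. This is why such a packet counts only $L$ symbols.

Put $A=A_0+2$ and $n=A\alpha$. Let $E\subseteq[n]$ be the set of erased slots and $\mathcal G\subseteq[n]$ the set of good slots. Let $\mathcal O$ be the event that some $[a,b]\subseteq[1,n-\alpha]$ is deficient.

**Lemma 2.** There is a constant $\gamma\in(0,1)$ such that, for large $\alpha$:

(a) $\Pr(\mathcal O)\ge c\,\alpha\lambda^\alpha$;

(b) $\Pr(\mathcal O,\ U\subseteq E)\le Cn^2\lambda^\alpha e^{-c_0|U|}$ for every $U\subseteq[n]$;

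(c) $\Pr(\mathcal O,\ |E\cap\mathcal G|<\epsilon_G|\mathcal G|+3\gamma n)\le Cn^2\lambda^\alpha e^{-cn}$.

The proof is in Appendix B. Parts (b) and (c) say that the erasures causing a deficiency are typically scattered, and that they are unusually frequent even in good slots.

### C. From One Lost Symbol to Many Lost Packets

We first treat an abstraction of a linear code. A *rank function* is a monotone submodular real function $h$, with $h(\emptyset)=0$, on the subsets of the labels $\{s_t,x_t,z_t:t\in[n]\}$. Write $h(X\mid Y)=h(X\cup Y)-h(Y)$ and $s_I=\{s_t:t\in I\cap[n]\}$, and define $x_I$ likewise. Conditional rank obeys the chain rule, is subadditive in $X$, and is non-increasing in $Y$.

**Definition 4.** A rank function is *admissible* if, for all $t\in[n]$ and $I\subseteq[n]$:

- **(R1)** $h(s_I)=K|I|$, $h(x_t)\le N$ and $h(z_t)\le\alpha K$;
- **(R2)** $h(x_t,z_t\mid s_t,z_{t-1})=0$, where $z_0$ is omitted;
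- **(R3)** if $k\ge1$, then $h(x_t\mid s_t)\le L$ and $h(z_t\mid s_{[t-\alpha+1,t]})=0$.

The observation is $y_E=x_{[n]\setminus E}\cup\{z_n\}$. The lost information and the set of lost packets are
$$g(E)=h(s_{[n]}\mid y_E),\qquad J(E)=\{t:h(s_t\mid y_E)>0\}.$$
By (R1) and (R2), the set of all labels has rank $Kn$, so $g(E)=Kn-h(y_E)$. By subadditivity, $J(E)=\emptyset$ implies $g(E)=0$.

**Lemma 3.** If $h$ is admissible, then $g(E)\ge1$ on $\mathcal O$.

*Proof:* Let $[a,b]\subseteq[1,n-\alpha]$ be deficient. For $I\subseteq[n]$ and $s'=s_{[n]\setminus I}$,
$$g(E)\ge h(s_I\mid s',y_E)=K|I|-h(y_E\mid s').$$
We take $I$ to be an interval starting at $a$. Then each $x_t$ with $t<a$ has rank zero given $s'$.

If $k=0$, take $I=[a,b+\alpha]$. Given $s'$ and $z_{b+\alpha}$, the label $z_n$ and all $x_t$ with $t>b+\alpha$ have rank zero. Hence $h(y_E\mid s')\le ND[a,b+\alpha]+\alpha K$.

If $k\ge1$, take $I=[a,b]$. By (R3) and (R2), these same labels have rank zero given $s'$ alone. Hence $h(y_E\mid s')\le ND[a,b]+LD[b+1,b+\alpha]$.

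In both cases $g(E)\ge Z(a,b)\ge1$. ∎

Lemma 3 guarantees only one lost packet. The idea for improving it is as follows. If few packets are lost, then restoring a typical erased packet recovers little information, so many erasures can be undone before the loss disappears. The patterns obtained in this way are, in total, much more likely than the original ones.

Let $H$ be the binary entropy function. Fix $\eta\in(0,1/2)$ with $2H(\eta)\le c_0\gamma/2$.

**Lemma 4.** For every admissible $h$, there is a family $\mathcal U$ of at most $e^{2H(\eta)n}$ subsets of $[n]$, each of size greater than $\gamma n$, with the following property. If $E$ contains no member of $\mathcal U$ and $1\le|J(E)|\le\eta n$, then all but at most $\gamma n$ slots $t\in E$ satisfy
$$g(E)-g(E\setminus\{t\})\le\frac{K|J(E)|}{\eta n}.\tag{3}$$

*Proof:* For $J,F\subseteq[n]$ with $J\neq\emptyset$, put
$$U(J,F)=\Big\{t:\ h(x_t\mid s_{[n]\setminus J},x_F)>\frac{K|J|}{\eta n}\Big\}.$$
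Let $\mathcal U$ consist of the sets $U(J,F)$ with $|J|,|F|\le\eta n$ that have more than $\gamma n$ elements. There are at most $e^{H(\eta)n}$ choices for each of $J$ and $F$.

Given $E$, take $J=J(E)$ and start from $F=\emptyset$. While $U(J,F)$ contains a slot outside $E$, add that slot to $F$. Each addition raises $h(x_F\mid s_{[n]\setminus J})$ by more than $K|J|/(\eta n)$, and this rank never exceeds $K|J|$. So the procedure ends with $|F|\le\eta n$, $F\cap E=\emptyset$ and $U(J,F)\subseteq E$. The hypothesis on $E$ then gives $|U(J,F)|\le\gamma n$.

By the definition of $J(E)$, we have $h(s_{[n]\setminus J}\mid y_E)=0$. Hence every $t\in E\setminus U(J,F)$ satisfies
$$g(E)-g(E\setminus\{t\})=h(x_t\mid y_E)=h(x_t\mid y_E,s_{[n]\setminus J})\le h(x_t\mid x_F,s_{[n]\setminus J})\le\frac{K|J|}{\eta n}.\qquad∎$$

**Proposition 1.** There is a constant $c_1$ such that, for large $\alpha$, every admissible $h$ satisfies $\mathbb E|J(E)|\ge c_1n\,\alpha\lambda^\alpha$.

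*Proof:* Let $\mathcal O'$ be the part of $\mathcal O$ on which $E$ contains no member of $\mathcal U$ and $|E\cap\mathcal G|\ge\epsilon_G|\mathcal G|+3\gamma n$. Lemma 2 and the choice of $\eta$ give, uniformly in $h$,
$$\Pr(\mathcal O')\ge\Pr(\mathcal O)-Cn^2\lambda^\alpha\big(e^{-c_0\gamma n/2}+e^{-cn}\big)\ge c\,\alpha\lambda^\alpha.\tag{4}$$

*A restoration process.* Start from a realization $(\sigma,E_0)\in\mathcal O'$, and keep the state sequence $\sigma$ fixed. At stage $j$, stop if $J(E_j)=\emptyset$, or $|J(E_j)|>\eta n$, or $j=\lfloor\gamma n\rfloor$. Otherwise choose $t$ uniformly among the slots of $E_j\cap\mathcal G$ that satisfy (3) for $E_j$, and put $E_{j+1}=E_j\setminus\{t\}$.

Every set visited satisfies
$$|E_j\cap\mathcal G|\ge\epsilon_G|\mathcal G|+2\gamma n.\tag{5}$$
It also contains no member of $\mathcal U$, because $E_j\subseteq E_0$. By Lemma 4, each step therefore has at least $\epsilon_G|\mathcal G|+\gamma n$ choices.

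*Every run sees many lost packets.* Summing over all stages, including the last, we claim that
$$\sum_j|J(E_j)|\ge\min\{\eta n/K,\ \lfloor\gamma n\rfloor\}\ge cn.\tag{6}$$
This is clear if the run stops with $|J(E_j)|>\eta n$. If it stops at $j=\lfloor\gamma n\rfloor$, each earlier stage contributes at least one. If it stops with $J(E_j)=\emptyset$, then $g$ has fallen from at least 1 to 0, and summing (3) gives the bound $\eta n/K$.

*The runs do not concentrate.* Let $P$ be the channel law on $[n]$. Draw $(\sigma,E_0)$ from $P$, and let $\mu_j(\sigma,E)$ be the probability that it lies in $\mathcal O'$ and that the run is at $(\sigma,E)$ at stage $j$. We claim that
$$\mu_j\le(1+\gamma)^{-j}P.\tag{7}$$
This holds for $j=0$. Assume it for $j$, and suppose $\mu_{j+1}(\sigma,E)>0$. The possible predecessors of $E$ are the sets $E\cup\{t\}$ with $t\in\mathcal G\setminus E$. By (5), there are at most $(1-\epsilon_G)|\mathcal G|$ of them. Each has $P$-probability $P(\sigma,E)\,\epsilon_G/(1-\epsilon_G)$. Therefore
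$$\mu_{j+1}(\sigma,E)\le(1+\gamma)^{-j}P(\sigma,E)\,\frac{\epsilon_G|\mathcal G|}{\epsilon_G|\mathcal G|+\gamma n}\le(1+\gamma)^{-j-1}P(\sigma,E).$$

Taking expectations in (6) and using (7), we obtain
$$cn\Pr(\mathcal O')\le\sum_j\sum_{\sigma,E}\mu_j(\sigma,E)\,|J(E)|\le(1+1/\gamma)\,\mathbb E|J(E)|.$$
Together with (4), this proves the proposition. ∎

### D. The Lower Bound

**Theorem 1.** Assume (1). There are constants $c_2,\alpha_0$ and an integer $A$ such that the following holds for all $k\in[0,K]$ and $\alpha\ge\alpha_0$. Take an encoder in $\mathcal C_k(\alpha)$ that either is linear over a finite field or has alphabet size at least a threshold $Q_0(\alpha)$. Take any decoder, even one with unlimited delay that knows the channel states. Then every block $I$ of $A\alpha$ consecutive slots satisfies
$$\frac1{|I|}\sum_{t\in I}\Pr\big(\hat{\mathbf s}(t)\ne\mathbf s(t)\big)\ge c_2\,\alpha\lambda_k^\alpha .$$
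In particular, the long-term slot error probability is at least $c_2\alpha\lambda_k^\alpha$.

The proof is in Appendix C. For a linear encoder, Proposition 1 applies to the matrix rank. For a nonlinear encoder, it applies to the large-alphabet limit of the normalized self-information.

**Remark 1.** The proof uses the uncoded symbols only through the fact that $(\mathbf s(t),\mathbf x(t))$ takes at most $Q^{K+N-k}$ values. So the case $k=K$ also covers feedforward encoders for which $\mathbf s(t)$ is merely some function of $\mathbf x(t)$. The penalty is thus caused by instant decodability itself.

**Remark 2.** *(Origin of the techniques)* The greedy choice of $F$ in Lemma 4 is the fingerprint method of Kleitman and Winston [9], in a form used for submodular functions by Gupta et al. [10]. Relating symbol losses to the change of equivocation under one erasure is the idea behind the area theorem [11]. The new step is to combine the two in the restoration process.

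## IV. The Analysis of RLSCs with Uncoded Symbols

### A. The Error Event

Subtract the delivered uncoded symbols from the received equations of the $k$-RLSC. An erased slot then has $K$ *unknowns* and no equations. A delivered slot has $K-k$ unknowns and $N-k$ equations. An equation of slot $v$ involves exactly the unknowns of the slots $[v-\alpha,v]$.

Let $W(0)=0$ and $W(t)=(W(t-1)+S[t,t])^+$, so that $W(t)=\max_{1\le a\le t}S[a,t]^+$. This is the information debt for infinite memory. In the next lemma, deficiency refers to Definition 3 with the same $k$.

**Lemma 5.** Assume GMDS, and let $t\le T$.

(a) If $W(T)=0$ and $t$ lies in no deficient interval, then $\mathbf s(t)$ is decodable at time $T$.

(b) Suppose that slot $t$ has an unknown. Suppose also that, for some $a\in[1,t]$, we have $S[a,v]\ge1$ and $Z(a,v)\le0$ for all $v\in[a,T]$. Then $\mathbf s(t)$ is not decodable at time $T$.

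Lemma 5 is a variant of the error event characterizations in [1], [2]. It avoids the time-varying debt ceiling used in [1], and this lets us separate the effect of the delay from that of the memory.

**Proposition 2.** Put $\psi(\Delta)=(\Delta+1)^{-3/2}\rho^\Delta$. There are numbers $P_0(\Delta)\asymp P_1(\Delta)\asymp\psi(\Delta)$, independent of $\alpha$ and $k$, such that for all $\alpha\ge1$ and $\Delta\ge0$,
$$\big|p_e^{(k)}-P_0-P_1\big|\le C\alpha\lambda_k^\alpha\quad(k<K),\qquad\big|p_e^{sys}-P_1\big|\le C\alpha\lambda_K^\alpha.\tag{8}$$

Both statements are proved in Appendix D. The term $P_0$ counts delivered packets that miss their deadline, which are the packets saved by instant decodability.

### B. Optimality and the Boundary Between SRLSCs and NRLSCs

**Theorem 2.** Assume (1). For $k\in[0,K]$, $\alpha\ge\alpha_0$ and $\Delta\ge0$, the large-field $k$-RLSC satisfies
$$p_e^{(k)}(\alpha,\Delta)\asymp(\Delta+1)^{-3/2}\rho^\Delta+\alpha\lambda_k^\alpha .$$
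If $\Delta\ge\alpha\log\lambda_k/\log\rho$, it meets the bound of Theorem 1 within a constant factor.

*Proof:* The upper bound follows from (8). Theorem 1 gives $\alpha\lambda_k^\alpha\le Cp_e^{(k)}$. By (8), we then also have $\psi(\Delta)\le C(p_e^{(k)}+\alpha\lambda_k^\alpha)\le Cp_e^{(k)}$. In the stated range of $\Delta$, we have $\psi(\Delta)\le\lambda_k^\alpha$. ∎

**Theorem 3.** Assume (1), and put
$$\Delta^*(\alpha)=\frac{\alpha\log(1/\lambda_K)-\frac52\log\alpha}{\log(1/\rho)}.$$
There is a constant $C_0$ such that the following hold for large-field RLSCs and all large $\alpha$.

(a) If $0\le\Delta\le\Delta^*(\alpha)-C_0$, then $p_e^{sys}<p_e^{ns}$.

(b) If $\Delta\ge\Delta^*(\alpha)+C_0$, then $p_e^{sys}\ge2p_e^{ns}$. Moreover, every encoder in $\mathcal C_K(\alpha)$ covered by Theorem 1 has long-term slot error probability at least $2p_e^{ns}$.

*Proof:* Regard $\psi$ as a function of a real argument. Then $\psi(\Delta^*)\asymp\alpha\lambda_K^\alpha$, and $\psi(x+y)\le\rho^y\psi(x)$ for $x,y\ge0$.

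In case (a), (8) and (2) give
$$p_e^{ns}-p_e^{sys}\ge P_0-C\alpha\lambda_K^\alpha\ge(c\rho^{-C_0}-C)\,\alpha\lambda_K^\alpha,$$
which is positive for large $C_0$.

In case (b), (8) gives
$$p_e^{ns}\le C\big(\rho^{C_0}+(\lambda_0/\lambda_K)^\alpha\big)\alpha\lambda_K^\alpha\le\tfrac12c_2\,\alpha\lambda_K^\alpha$$
for large $C_0$ and $\alpha$. Theorem 1 completes the proof. ∎

**Remark 3.** By (2), the slope $\log\lambda_K/\log\rho$ of the boundary exceeds one. For large memory, SRLSCs therefore remain better well beyond the line $\Delta=\alpha$ suggested in [1].

**Remark 4.** *(Relation to earlier asymptotics)* For $k=0$ in i.i.d. channels, the two terms of Theorem 2 correspond to the two limiting regimes studied in [3], and we claim no novelty for them. In the setting of [8], systematic encoding multiplies the exponent by the fraction $1-K/N$ of parity symbols. Here the strict convexity of $\log\varphi$ gives $\lambda_K<\lambda_0^{1-K/N}$, so the penalty under packet erasures is strictly smaller.

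### C. Removing the Penalty by Recursion

We now apply the classical passage to a systematic encoder with internal feedback [12], [13]. Run an NRLSC on internal packets $\mathbf w(t)$. The first $K$ symbols of $\mathbf x(t)$ equal $\mathbf M_t\mathbf w(t)$ plus a linear function of $\mathbf w(t-\alpha),\dots,\mathbf w(t-1)$, and $\mathbf M_t$ is invertible by GMDS. Choose $\mathbf w(t)$ so that these $K$ symbols equal $\mathbf s(t)$. The resulting encoder is systematic and has storage $\alpha$.

**Theorem 4.** Assume (1) and $\alpha\ge\alpha_0$. In the large-field limit, for every $\Delta\ge0$, the long-term slot error probability of this encoder is at most
$$P_1(\Delta)+C\alpha\lambda_0^\alpha\ \le\ C'\min\{p_e^{ns},p_e^{sys}\}.$$

The proof is at the end of Appendix D. When $\Delta\ge\alpha\log\lambda_0/\log\rho$, this systematic encoder therefore meets, within a constant factor, the bound of Theorem 1 for the unrestricted class $\mathcal C_0(\alpha)$.

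## V. Numerical Results

In the i.i.d. channel with erasure probability $\epsilon$, we have $\varphi(u)=\epsilon+(1-\epsilon)e^{-u}$. The equation $f(\theta)=0$ then gives, at every rate below capacity,
$$\lambda_K=1+\epsilon-\epsilon/\lambda_0 .$$
At rate $1/2$,
$$\lambda_0=\frac{\epsilon}{1-\epsilon},\qquad\lambda_K=2\epsilon,\qquad\rho=2\sqrt{\epsilon(1-\epsilon)}.$$

The table evaluates these formulas. The *memory factor* is $\log\lambda_0/\log\lambda_K$. It is the asymptotic factor by which a systematic feedforward encoder must enlarge its memory to match an NRLSC at long delay.

| $\epsilon$ | $\lambda_0$ | $\lambda_K$ | $\rho$ | Memory factor | Slope of $\Delta^*$ |
|---|---|---|---|---|---|
| 0.1 | 0.111 | 0.2 | 0.600 | 1.37 | 3.15 |
| 0.2 | 0.250 | 0.4 | 0.800 | 1.51 | 4.11 |
| 0.3 | 0.429 | 0.6 | 0.917 | 1.66 | 5.86 |
| 0.4 | 0.667 | 0.8 | 0.980 | 1.82 | 10.93 |

These values describe large $\alpha$. For short memories, the logarithmic and constant terms in Theorem 3 can be as large as the linear term.

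## VI. Conclusion

The loss observed in [1] cannot be removed by redesigning the parity symbols of a feedforward encoder. Under (1), for large memory, large fields and sufficient delay, the best error probability with $k$ uncoded symbols has order $\alpha\lambda_k^\alpha$, and random linear codes attain it. This locates the boundary between SRLSCs and NRLSCs up to a bounded number of slots. A recursive encoder keeps instant decodability without the exponential penalty.

We have not determined the optimal leading constants. Our converse also leaves out nonlinear codes over small alphabets and channels with $\epsilon_G=0$ and $\epsilon_B=1$.

## Appendix A: Proof of Lemma 1

(a) Given the channel up to time $t$, the law of $\sigma_{t+1}$ is a row of $\mathbf T$. Each row is within constant factors of the stationary law, and the claim follows from the Markov property.

(b) Let $\nu$ be a positive right eigenvector of $\mathbf T_{N\theta}$. Since $f(\theta)=0$, the process $M_j=e^{\theta S[1,j]}\nu(\sigma_j)$ is a positive martingale. The maximal inequality gives the upper bound.

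Let $\tilde P$ be the law with density $M_j/\mathbb EM_0$ up to time $j$. Under $\tilde P$ the channel is again an ergodic finite Markov chain, and $S[1,j]/j\to f'(\theta)>0$. Choose an integer $A_0>2N/f'(\theta)$. Let $\tau$ be the first $j$ with $S[1,j]>x$, so that $S[1,\tau]\le x+K$. Changing measure at time $\tau$ gives
$$\Pr(\tau\le A_0\alpha)\ge ce^{-\theta(x+K)}\,\tilde P\big(S[1,A_0\alpha]>2N\alpha\big),$$
and the last probability tends to one. The time-reversed bounds hold because a stationary two-state chain is reversible.

(c) We use the cyclic argument behind the Kac-Spitzer identity [14]. Extend $\ell$ increments periodically, with partial sums $S_i$. Then
$$\sum_{i=0}^{\ell-1}\Big(\min_{1\le j\le\ell}(S_{i+j}-S_i)\Big)^+=S_\ell^+ .$$
Indeed, all terms vanish if $S_\ell\le0$. Otherwise the $i$-th term equals $m_{i+1}-m_i$, where $m_i=\min_{j\ge i}S_j$, and $m_\ell-m_0=S_\ell$.

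A cyclic shift changes the probability of a channel path by a bounded factor, and each non-zero term above lies in $[1,K]$. So the probability in (c) is of order $\mathbb E\{S^+\}/\ell$, where $S=S[1,\ell]$. Let $P^*$ be the tilted law with all $u_t=Nu^*$. Then
$$\mathbb E\{S^+\}\asymp\rho^\ell\sum_{j\ge1}je^{-u^*j}P^*(S=j).\tag{9}$$

For large $\ell$, the function $\log\mathbb Ee^{uS}-\ell f(u)$ is analytic and uniformly bounded in a fixed complex neighborhood of $u^*$, because the leading eigenvalue is simple. Since $f'(u^*)=0$, the variable $S$ has mean $O(1)$ and variance $O(\ell)$ under $P^*$.

Condition on the states and on the erasures in bad slots. By (T1), $S$ is then a constant plus $N$ times a binomial variable with a fixed parameter in $(0,1)$. By (T2), the number of trials is at least $c_0\ell/2$, except with exponentially small probability. By Chebyshev's inequality, the conditional mean of $S$ is $O(\sqrt\ell)$ with probability at least $1/2$.

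The local de Moivre-Laplace theorem now gives $P^*(S=j)\le C/\sqrt\ell$ for all $j$. It also gives $P^*(S=j)\ge c/\sqrt\ell$ for the value $j\in[N]$ congruent to $K\ell$ modulo $N$. So the sum in (9) has order $\ell^{-1/2}$. This proves (c) for large $\ell$. For the remaining $\ell$, it suffices that the probability is positive. ∎

## Appendix B: Proof of Lemma 2

(a) Put $m=A_0\alpha$, $\delta=c_0/(2K)$ and $Y=\max_{1\le a\le m}S[a,m]$. For integers $0\le i\le\delta\alpha$, let
$$X_i=L\,D[m+i+1,m+i+\alpha]-S[m+1,m+i],\qquad O_i=\{Y>X_i\}.$$
Since $Z(a,m+i)=S[a,m]-X_i$, each $O_i$ is contained in $\mathcal O$. Also $X_i\le2N\alpha$. Lemma 1(a) and (b) give
$$\Pr(O_i)\ge c\,\mathbb E\{e^{-\theta X_i};\,X_i\ge0\},\qquad\mathbb Ee^{-\theta X_i}\asymp\lambda^\alpha .$$
Consider the law tilted by $e^{-\theta X_i}$. By (T2), $D[m+i+1,m+i+\alpha]\ge c_0\alpha/2\ge Ki$ with probability tending to one, uniformly in $i$. On this event $X_i\ge0$. Hence $\Pr(O_i)\ge c_3\lambda^\alpha$.

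Now let $j=i+d\le\delta\alpha$ with $d\ge1$. On $O_i\cap O_j$ we have $Y>(X_i+X_j)/2$. By Lemma 1,
$$\Pr(O_i\cap O_j)\le C\,\mathbb Ee^{-\theta(X_i+X_j)/2}.$$
The exponential factors over four consecutive intervals. In the table, $S$ and $D$ refer to the interval in that row.

| Interval | Factor | Expectation, up to a constant, at most |
|---|---|---|
| $[m+1,m+i]$ | $e^{\theta S}$ | $1$ |
| $[m+i+1,m+j]$ | $e^{\theta S/2}e^{-\theta LD/2}$ | $\lambda^{d/2}$ (Cauchy-Schwarz) |
| $[m+j+1,m+i+\alpha]$ | $e^{-\theta LD}$ | $\lambda^{\alpha-d}$ |
| $[m+i+\alpha+1,m+j+\alpha]$ | $e^{-\theta LD/2}$ | $\varphi(L\theta/2)^d$ |

By Lemma 1(a), $\Pr(O_i\cap O_j)\le C\lambda^\alpha\beta^d$, where $\beta=\varphi(L\theta/2)/\sqrt\lambda$. Strict convexity of $\log\varphi$ and $\varphi(0)=1$ give $\beta<1$.

Choose a constant integer $d_0$ with $C\sum_{l\ge1}\beta^{ld_0}\le c_3/2$, and keep only the indices $i$ divisible by $d_0$. Bonferroni's inequality gives $\Pr(\mathcal O)\ge(\delta\alpha/d_0)(c_3/2)\lambda^\alpha$.

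(b) Let $P_{a,b}$ be the law on $[n]$ tilted by $e^{\theta Z(a,b)}$. We have $\mathbb Ee^{\theta Z(a,b)}\asymp\lambda^\alpha$. So any event $\mathcal E$ of the block satisfies
$$\Pr(\mathcal O\cap\mathcal E)\le\sum_{1\le a\le b\le n-\alpha}\mathbb E\{e^{\theta Z(a,b)};\,\mathcal E\}\le Cn^2\lambda^\alpha\max_{a,b}P_{a,b}(\mathcal E).\tag{10}$$
By (T2), $P_{a,b}(U\subseteq E)\le(1-c_0)^{|U|}\le e^{-c_0|U|}$.

(c) Put $\epsilon'=\epsilon_G/(\epsilon_G+(1-\epsilon_G)e^{-L\theta})>\epsilon_G$ and $\gamma=(\epsilon'-\epsilon_G)c_0/(8A)$. Under $P_{a,b}$, at least $c_0\alpha/2$ slots of $[b+1,b+\alpha]$ are good, except with probability at most $e^{-cn}$.

Given such a state sequence, (T1) shows that $|E\cap\mathcal G|$ is a sum of independent indicators with mean at least $\epsilon_G|\mathcal G|+4\gamma n$. By Hoeffding's inequality, it falls $\gamma n$ below its mean with probability at most $e^{-2\gamma^2n}$. Now apply (10). ∎

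## Appendix C: Proof of Theorem 1

By stationarity of the channel, we may relabel the block as $[n]$. Reveal to the decoder the channel realization, the state $\mathbf z(n)$, and all source packets outside the block. This can only help it, and it determines every transmitted packet outside the block.

Condition on the outside source packets, which fixes $\mathbf z(0)$. Every label $s_t,x_t,z_t$ is then a function of the $Kn$ uniform source symbols of the block. All that the decoder knows about these symbols is $y_E$.

Let $\mathrm{Err}$ be the expected number of wrong packets in the block when each one is estimated optimally from $y_E$. It suffices to prove
$$\mathrm{Err}\ge\tfrac12c_1n\,\alpha\lambda^\alpha.\tag{11}$$

*Linear encoders.* Let $h(X)$ be the rank of the linear part of the map from the source symbols of the block to $X$. This $h$ is admissible. If $t\in J(E)$, then given $y_E$ the packet $\mathbf s(t)$ is uniform on an affine space of positive dimension. Any estimate of it is wrong with probability at least $1/2$. Proposition 1 gives (11).

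*Arbitrary encoders.* Fix $\alpha$ and $k$. Suppose that (11) fails along a sequence of encoders and initial states with $Q\to\infty$. For a set $X$ of labels, let $P_X$ be the joint mass function of the corresponding variables, and define the random number
$$h_Q(X)=-\log_QP_X(X)\in[0,Kn].$$
Every realization of $h_Q$ is monotone, vanishes on $\emptyset$, and satisfies the equalities in (R1)-(R3).

Each remaining inequality in the definition of an admissible rank function fails by more than $\xi>0$ with probability at most $Q^{-\xi}$. This follows from Markov's inequality and two facts. First, $\mathbb EQ^{h_Q(X)}$ is the number of values taken by $X$. We apply this to $x_t$, $z_t$ and $(s_t,x_t)$. Second,
$$\mathbb E\,Q^{h_Q(X\cup Y)+h_Q(X\cap Y)-h_Q(X)-h_Q(Y)}=\sum\frac{P_XP_Y}{P_{X\cap Y}}\le1,$$
where the sum runs over the support of $X\cup Y$.

The random vectors $h_Q$ lie in a fixed compact cube. So a subsequence converges in law to a random set function $h$. By the preceding bounds, $h$ is almost surely an admissible rank function.

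Fix $E$ and $t$. The event $h_Q(s_t\mid y_E)>\xi$ says that the true packet has posterior probability below $Q^{-\xi}$. The probability that this happens and the estimate is correct is at most $Q^{-\xi}$. Hence
$$\Pr(\hat{\mathbf s}(t)\ne\mathbf s(t)\mid E)\ge\Pr\big(h_Q(s_t\mid y_E)>\xi\big)-Q^{-\xi}.$$
Sum over $t$ and average over $E$. Apply the portmanteau theorem to these open conditions, and then let $\xi\downarrow0$. Along the subsequence, this gives $\liminf\mathrm{Err}\ge\mathbb E|J(E)|$, where $J$ is defined by the random $h$, taken independent of $E$. By Proposition 1, the right side is at least $c_1n\alpha\lambda^\alpha$, a contradiction.

So (11) holds for all $Q\ge Q_0(\alpha)$. The theorem follows with $c_2=c_1/2$, taking the worst constants over the finitely many $k$. ∎

## Appendix D: Proofs of Lemma 5, Proposition 2 and Theorem 4

### A. Proof of Lemma 5

Let $n_u[a,b]$ and $n_e[a,b]$ count the unknowns and equations in the slots $[a,b]$. Then
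$$n_u[a,b]-n_e[a,b]=S[a,b],\qquad n_u[a,b]-n_e[a,b+\alpha]=Z(a,b).$$
Form the matrix whose columns are the unknowns, and whose rows are the equations, up to time $T$. An unknown is undetermined exactly when its column lies in the span of the others. By GMDS, a set of columns is independent exactly when it can be matched to distinct rows through non-zero entries.

(a) Suppose that an unknown of slot $t$ is undetermined. It then lies in a minimal dependent set $\mathcal K$ of columns. By Hall's theorem and minimality, $\mathcal K$ meets fewer than $|\mathcal K|$ rows.

Let $a\le t\le b$ be the first and last slots of $\mathcal K$. The windows $[v,v+\alpha]$ of its slots cover $[a,b+\alpha]$. Otherwise $\mathcal K$ would split into two independent parts meeting disjoint sets of rows, and would itself be independent. Therefore
$$n_u[a,b]>n_e[a,\min(b+\alpha,T)].$$
If $b+\alpha\ge T$, this gives $S[a,T]>0$, contrary to $W(T)=0$. Otherwise $[a,b]$ is a deficient interval containing $t$, which is also excluded.

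(b) Remove one column of slot $t$. We check Hall's condition for matching all rows of $[a,T]$ to the remaining columns of $[a,T]$.

Split any set of these rows into groups, according to the maximal intervals in the union of their windows $[v-\alpha,v]$. Different groups meet disjoint sets of columns. A group with first and last slots $v_1,v_2$ has at most $n_e[v_1,v_2]$ rows, and meets at least $n_u[\max(a,v_1-\alpha),v_2]-1$ remaining columns.

If $v_1-\alpha\le a$, then $n_u[a,v_2]-n_e[v_1,v_2]\ge S[a,v_2]\ge1$. Otherwise
$$n_u[v_1-\alpha,v_2]-n_e[v_1,v_2]=S[a,v_2]-Z(a,v_1-\alpha-1)\ge1.$$
So Hall's condition holds, and the remaining columns have full row rank on the rows of $[a,T]$. All columns of $[a,T]$ vanish on earlier rows. Hence the removed column lies in the span of the remaining ones. ∎

### B. Proof of Proposition 2

A minimal dependent set of columns remains one when earlier slots are added. By stationarity, the error probability of slot $t$ is therefore non-decreasing in $t$. Its limit is $p_e^{(k)}$.

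*The delay term.* Let $\mathcal L_t$ be the event that $W(v)>0$ for all $v\in[t,t+\Delta]$. Adding earlier slots can only increase $W$. So, for $i\in\{0,1\}$, the probability $\Pr(\mathcal L_t,\,e(t)=i)$ increases to a limit $P_i(\Delta)$.

On $\mathcal L_t$, let $a-1$ be the last zero of $W$ before $t$. Then
$$S[a,v]=W(v)\ge1\quad\text{for all }v\in[a,t+\Delta].\tag{12}$$
A union bound over $a$ and Lemma 1(c) give $P_i\le C\sum_{\ell>\Delta}\ell^{-3/2}\rho^\ell\le C\psi(\Delta)$.

Conversely, suppose that the $N$ slots before $t$ are erased, that $e(t)=i$, and that $S[t+1,v]>0$ for all $v\in[t+1,t+\Delta+1]$. Then $\mathcal L_t$ occurs. Lemma 1(a) and (c) give $P_i\ge c\psi(\Delta)$.

*The memory term.* Fix an integer $A_1\ge1$ with $\rho^{A_1}<\lambda_0$. Let $\mathcal B_t$ be the event that at least one of the following holds:

1. some deficient interval $[a,b]$ has $|b-t|\le A_1\alpha$;
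2. some interval $[a,b]$ of length greater than $A_1\alpha$ meets $[t-\alpha,t]$ and has $S[a,b]>0$.

For fixed $b$, Lemma 1(a) and (b) give
$$\Pr\big(Z(a,b)\ge1\text{ for some }a\le b\big)\le C\,\mathbb Ee^{-\theta(N-k)D[b+1,b+\alpha]}\le C\lambda_k^\alpha .$$
By the Chernoff bound at $u^*$, the second possibility has probability at most $C\sum_{\ell>A_1\alpha}(\ell+\alpha)\rho^\ell\le C\lambda_0^\alpha$. Thus $\Pr(\mathcal B_t)\le C\alpha\lambda_k^\alpha$.

Suppose that $\mathcal B_t$ does not occur. A deficient interval has $S>0$, so no deficient interval meets $[t-\alpha,t]$. If $\mathcal L_t$ fails, Lemma 5(a) shows that $\mathbf s(t)$ is $\Delta$-decodable.

If $\mathcal L_t$ holds, the interval in (12) has length at most $A_1\alpha$. Hence $Z(a,v)\le0$ throughout it. By Lemma 5(b), $\mathbf s(t)$ is not $\Delta$-decodable unless slot $t$ has no unknown, that is, unless $k=K$ and $e(t)=0$. Letting $t\to\infty$ proves (8). ∎

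### C. Proof of Theorem 4

Take $k=0$ in the definition of $\mathcal B_t$. If $e(t)=0$, then $\mathbf s(t)$ is read directly from $\mathbf x(t)$.

Suppose that neither $\mathcal L_t$ nor $\mathcal B_t$ occurs. Then $W(T)=0$ for some $T\in[t,t+\Delta]$, and no deficient interval meets $[t-\alpha,t]$. By Lemma 5(a), the packets $\mathbf w(t-\alpha),\dots,\mathbf w(t)$ are decodable at time $T$, and they determine $\mathbf s(t)$.

So the error probability is at most $P_1(\Delta)+C\alpha\lambda_0^\alpha$. The second inequality follows from $P_1\asymp\psi$, Theorem 2 and (2). ∎
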